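# The Complete Logic of Epistemic Irrelevance for Choice Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which patterns of conditional epistemic irrelevance a coherent choice function can display. They are the patterns closed under decomposition, weak union and one further rule, substitution. Each is realised by finitely many positive mass functions on ternary variables. In particular, every semigraphoid is realised, which is false for precise probabilities. We also give complete rule systems for coherent sets of desirable gambles and for credal sets with positive lower probabilities. The three logics differ, and the last has no finite axiomatisation. All three implication problems are PSPACE-complete, whereas the problem for precise probabilities is undecidable. Finally, we address a question of Van Camp, Blackwell and Konek: which structural constraints secure the graphoid properties? We consider constraints on the representing sets of desirable gambles that are preserved by noisy observation. None secures them for epistemic independence. Exactly one does so for those authors' stronger independence requirement: E-admissibility with positive probabilities.

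**Keywords:** choice function, set of desirable gamble sets, epistemic irrelevance, graphoid, completeness, E-admissibility

## 1. Introduction

An agent who makes some judgements of irrelevance is committed to others. Which ones? For precise probabilities, Pearl and Paz conjectured that the semigraphoid rules give the full answer, in the sense that every relation closed under them is the independence relation of some probability measure [13]. Studený [15] showed that no finite list of rules suffices, and the implication problem is now known to be undecidable [10, 11]. For imprecise probabilities, the graphoid rules have been tested one at a time [2, 4, 5, 12], and several of them fail. To our knowledge, no complete description of the valid rules has been available for epistemic irrelevance in any of the standard models.

Van Camp, Blackwell and Konek [16] studied epistemic independence for choice functions, the most expressive of these models, and asked which structural constraints are necessary and sufficient for the graphoid properties. We first find all the rules that coherence alone imposes, for choice functions and for their two main special cases, and then turn to that question. Sections 2 and 3 fix the framework and review earlier work. The new results are in Sections 4–6, and the proofs follow the references.

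## 2. Choice Models

Let $\mathscr X$ be a finite possibility space, $\mathscr L(\mathscr X)$ the set of *gambles* (real functions) on it, and $\mathscr Q(\mathscr X)$ the set of finite non-empty sets of gambles. A set of desirable gambles $D\subseteq\mathscr L(\mathscr X)$ is *coherent* if it excludes $0$, contains every non-negative non-zero gamble, and is closed under addition and positive scaling.

A *set of desirable gamble sets* $K\subseteq\mathscr Q(\mathscr X)$ lists the gamble sets that the agent judges to contain a desirable gamble. It encodes a choice function, with $A\in K$ meaning that $0$ is rejected from $A\cup\{0\}$. Write $K_D:=\{A: A\cap D\neq\emptyset\}$. We need the coherence axioms for $K$ only through the following result of De Bock and De Cooman.

**Theorem 1 (Representation [7, Theorem 9])** *A set of desirable gamble sets $K$ is coherent if and only if $K=\bigcap\{K_D:D\in\mathbf D\}$ for some non-empty collection $\mathbf D$ of coherent sets of desirable gambles. We then say that $\mathbf D$ represents $K$.*

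**Classes of Models** A mass function $p$ is *positive* if it has no zeros, and we then let $D_p:=\{f:\mathrm E_p(f)>0\}$. For a non-empty set $\mathscr M$ of positive mass functions, let
$$K_{\mathscr M}:=\bigcap_{p\in\mathscr M}K_{D_p}\qquad\text{and}\qquad D_{\mathscr M}:=\bigcap_{p\in\mathscr M}D_p .$$
The model $K_{\mathscr M}$ is called *E-admissible*. We call $\mathscr M$ a *positive credal set* if it is compact and convex. We study three nested classes of models:

- all *coherent* models $K$;
- the *binary* models $K_D$, with $D$ coherent;
- the *credal* models $K_{D_{\mathscr M}}$, with $\mathscr M$ a positive credal set.

Credal models correspond to coherent lower previsions [18] that give every outcome a positive lower probability.

## 3. Conditional Epistemic Irrelevance

Consider variables $X_i$ with finite possibility spaces $\mathscr X_i$, indexed by a set $N$ of size $n$. For $S\subseteq N$, let $\mathscr X_S:=\prod_{i\in S}\mathscr X_i$. We identify gambles and events on $\mathscr X_S$ with their cylindrical extensions, and write $[x_S]$ for the event $X_S=x_S$. *All events are understood to be non-empty.* For an event $H$ with indicator $\mathbb I_H$, let $\mathbb I_HA:=\{\mathbb I_Hf:f\in A\}$.

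A *statement* is a triple $(I,O|C)$ of disjoint subsets of $N$, with $I$ and $O$ non-empty. In examples we abbreviate $\{a,b\}$ to $ab$. The next definition is the conditional form of the subset irrelevance used in [6, 16, 17].

**Definition 2 (Conditional epistemic irrelevance)** *A model $K$ on $\mathscr X_N$ satisfies $(I,O|C)$ if*
$$\mathbb I_{[x_C]}A\in K\iff\mathbb I_{[x_C]\cap E}A\in K\tag{1}$$
*for all $x_C\in\mathscr X_C$, all events $E\subseteq\mathscr X_I$ and all $A\in\mathscr Q(\mathscr X_O)$. Its irrelevance relation $\mathscr I(K)$ is the set of statements that it satisfies. Its independence relation is the symmetric part of $\mathscr I(K)$: the set of $(I,O|C)\in\mathscr I(K)$ for which also $(O,I|C)\in\mathscr I(K)$.*

Requiring (1) only for singletons $E$ gives *value* irrelevance. For an event $H\subseteq\mathscr X_{N\setminus O}$, let $\mathscr M(O|H)$ be the set of conditional mass functions of $X_O$ given $H$, under the members of $\mathscr M$. The following elementary lemma translates (1) into these terms.

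**Lemma 3** *Let $K=K_{\mathscr M}$ with $\mathscr M$ finite, or let $K=K_{D_{\mathscr M}}$ be credal. Then (1) holds for all $A$ if and only if $\mathscr M(O|[x_C]\cap E)=\mathscr M(O|[x_C])$. For credal models, value and subset irrelevance coincide.*

**Graphoid Properties** Decomposition and weak union, on both sides of a statement, can be combined into one rule.

- **H** (heredity). From $(I,O|C)$, infer every statement $(I',O'|C')$ with $I'\subseteq I$, $O'\subseteq O$ and $C\subseteq C'\subseteq C\cup I\cup O$.

A *semigraphoid* is a set of statements closed under H and the first two of the following rules. A *graphoid* is also closed under the third.

- *Symmetry.* From $(I,O|C)$, infer $(O,I|C)$.
- *Contraction.* From $(I,O|C)$ and $(I,W|C\cup O)$, infer $(I,O\cup W|C)$.
- *Intersection.* From $(I,O|C\cup W)$ and $(I,W|C\cup O)$, infer $(I,O\cup W|C)$.

Stochastic independence under a positive mass function is a graphoid [13]. Cozman [2] and Cozman and Walley [5] established asymmetric versions of some of these rules for credal sets. The latter also showed that epistemic independence can violate contraction and intersection. Moral [12], working with a different definition of irrelevance, obtained an asymmetric graphoid for sets of desirable gambles. Further variants are examined in [3, 4], and De Bock [6] proves separation properties for credal networks. These results establish or refute particular rules. We ask when a list of rules is exhaustive.

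## 4. Completeness for Choice Functions

Suppose that learning about $X_J$ leaves the agent's joint beliefs about $X_I$ and $X_O$ unchanged. Then it cannot change whether she finds $X_I$ irrelevant to $X_O$. This gives a second rule.

- **S** (substitution). Given $(J,I\cup O|C)$, infer each of $(I,O|C)$ and $(I,O|C\cup J)$ from the other.

**Proposition 4** *The irrelevance relation of every coherent model is closed under H and S.*

Our first main result is that coherence imposes nothing else.

**Theorem 5 (Completeness)** *For any set $\mathscr I$ of statements over $N$, the following are equivalent:*

1. *$\mathscr I=\mathscr I(K)$ for some coherent $K$, on some finite possibility spaces;*
2. *$\mathscr I$ is closed under H and S;*
3. *$\mathscr I=\mathscr I(K_{\mathscr M})$ for a finite set $\mathscr M$ of positive mass functions on $\{0,1,2\}^N$.*

For each statement that has to fail, the proof plants a signal: a mass function that belongs to $\mathscr M(O|H)$ for a prescribed family of events $H$ and for no others. A generic choice of parameters prevents the signal from appearing by accident. The other effects of conditioning are hidden by adding finitely many further mass functions to $\mathscr M$.

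**Corollary 6** *The independence relations of coherent models are exactly the sets of statements closed under symmetry, H and S. Every semigraphoid is both the irrelevance relation and the independence relation of some $K_{\mathscr M}$ with $\mathscr M$ finite.*

So the representation that Pearl and Paz conjectured does exist, once a single mass function is replaced by a finite set of them.

**Example 1** *Two values per variable would not suffice in Theorem 5. The set consisting of $(a,o|\emptyset)$, $(b,o|a)$ and $(a,o|b)$ is closed under H and S. Its members force $X_b$ to be value irrelevant to $X_o$. If $X_b$ is binary, they therefore force $(b,o|\emptyset)$.*

## 5. Contrasting Choice Functions with Binary and Credal Models

A binary model that finds a gamble desirable on each of two disjoint events also finds it desirable on their union. The corresponding claim for gamble sets is false. Binary and credal models therefore obey additional rules, which we describe by following how a conditioning set can be changed.

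**Definition 7 (Walks)** *Fix a set $\mathscr I$ of statements and a non-empty $O\subseteq N$. An $O$-walk is a sequence $S_0,\dots,S_k$ of subsets of $N\setminus O$, with $k\geq0$, in which each step is*

- *a link: $S_t=S_{t+1}$, or $\{S_t,S_{t+1}\}=\{C,C\cup I\}$ for some $(I,O|C)\in\mathscr I$; or*
- *a deletion: $S_{t+1}\subseteq S_t$.*

*Its core is $S_0\cap\dots\cap S_k$. The walk is strict if every step is a link. It is guarded if every step is a link or a deletion with $S_0\cap\dots\cap S_t\subseteq S_{t+1}$. It discharges $I$ if it is guarded and some initial segment is a guarded $(I\cup O)$-walk that ends in a set $S$ with $(I,O|S)\in\mathscr I$.*

Thus a guarded walk may delete a variable only if that variable has been absent at some earlier time. For $\mathscr I$ closed under H, we define three supersets of $\mathscr I$, one for each class of models.

| Class | Set | Contains $(I,O\vert C)$ when there is |
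|---|---|---|
| coherent | $\mathscr I^{\rm coh}$ | a strict $(I\cup O)$-walk from $C$ to some $S$ with $(I,O\vert S)\in\mathscr I$ |
| binary | $\mathscr I^{\rm bin}$ | a guarded $O$-walk from $C$ to $C\cup I$, and also an $O$-walk from $C$ to $C$ that discharges $I$ |
| credal | $\mathscr I^{\rm cr}$ | an $O$-walk from $C$ to $C\cup I$ |

**Theorem 8 (The three logics)** *Let $\mathscr I$ be closed under H. Fix one of the three classes, and let $\mathscr I^*$ be the corresponding set.*

1. *Every model in the class that satisfies $\mathscr I$ also satisfies $\mathscr I^*$.*
2. *Some model $K$ in the class, on $\{0,1,2\}^N$, has $\mathscr I(K)=\mathscr I^*$. In the coherent case we can take $K=K_{\mathscr M}$ with $\mathscr M$ finite. In the credal case we can take the credal set to be a polytope.*

*Consequently, the irrelevance relations of the models in the class are exactly the sets $\mathscr I$ that are closed under H and satisfy $\mathscr I^*=\mathscr I$.*

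Written out, the complete system for credal models consists of H and the following rule, for every $k\geq1$:

> From $(I_1,O|C_1),\dots,(I_k,O|C_k)$, infer $(I,O|C)$, provided that $C_1\subseteq C$, that $C_{t+1}\subseteq C_t\cup I_t$ for $t<k$, and that $C\cup I\subseteq C_k\cup I_k$.

**Example 2** *The three logics are different. For credal models, $(a,o|\emptyset)$ and $(b,o|a)$ imply $(ab,o|\emptyset)$, by the walk $\emptyset,a,ab$. For binary models they do not, because no walk discharges $ab$.*

*Next, take the H-closure of $(b,io|a)$, $(a,io|b)$, $(i,o|\emptyset)$, $(a,o|\emptyset)$ and $(a,o|i)$. The guarded $io$-walk $a,ab,b,\emptyset$ can be continued as an $o$-walk either by $a$ or by $i,ai$. So $(i,o|a)$ follows for binary models. It does not follow for coherent models, because no strict $io$-walk from $a$ reaches $\emptyset$.*

The cyclic family of statements that Studený [15] used for precise probabilities shows that no finite extension of the rules in [2, 5] can be complete for credal models.

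**Proposition 9** *Let $k\geq3$ and $N=\mathbb Z_k\cup\{o\}$. For credal models, the $k$ statements $(i+1,o|i)$ with $i\in\mathbb Z_k$ imply $(0,o|1)$. Every proper subset of these statements is the irrelevance relation of a credal model. Hence no system of rules with a bounded number of premises is sound and complete for credal models.*

**The Implication Problem** Given $N$, a list $\Sigma$ of statements and a statement $\sigma$, does every model in a given class that satisfies $\Sigma$ also satisfy $\sigma$? The finite possibility spaces are arbitrary. For stochastic independence, Li [11, Theorem 3] and Kühne and Yashfe [10] proved this problem undecidable.

**Theorem 10** *The implication problem for epistemic irrelevance is PSPACE-complete for each of the three classes. The same holds for epistemic independence.*

**Value Irrelevance** By Lemma 3, the results on credal models also apply to value irrelevance. For coherent models, that notion has a logic of its own.

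**Proposition 11** *A set $\mathscr I$ is the value irrelevance relation of a coherent model if and only if it is closed under the instances of H with $I'=I$, and contains $(I,O|C)$ whenever there is a strict $O$-walk from $C$ to $C\cup I$.*

## 6. Securing the Graphoid Properties

The question in [16, Section 7] leaves open what counts as a structural constraint. Familiar constraints, such as mixing, restrict the sets of desirable gambles that may be used in a representation [7]. We consider constraints of this form, and require that an agent who obeys one also obeys it in her beliefs about a noisy observation.

An *experiment* from a finite space $\Omega$ to a finite space $\mathscr X$ is a family $T$ of positive mass functions $T(\cdot|\omega)$ on $\mathscr X$, one for each $\omega\in\Omega$. Put $(Tf)(\omega):=\sum_xT(x|\omega)f(x)$. A coherent $D$ on $\Omega$ induces the coherent set $D^T:=\{f:Tf\in D\}$ on $\mathscr X$.

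**Definition 12 (Structural constraint)** *A structural constraint is a non-empty class $\mathfrak C$ of coherent sets of desirable gambles on finite spaces that is closed under $D\mapsto D^T$ for all experiments $T$. A model obeys $\mathfrak C$ if it is represented by members of $\mathfrak C$.*

Examples are the class of all coherent sets, the lexicographic sets (those with convex complement), the sets $D_{\mathscr M}$ of positive credal sets, and the sets $D_p$.

Taking $T(\cdot|\omega):=p$ shows that every structural constraint contains every $D_p$. By Theorem 5, *no structural constraint adds any rule to the logic of epistemic irrelevance*. In particular, let $\mathscr J$ be the set of statements over $\{1,2,3\}$ with $|O|=1$. It is closed under H and S, so it occurs under every constraint. It is not symmetric, and its symmetric part violates both contraction and intersection.

**The Stronger Requirement** Van Camp, Blackwell and Konek [16, Equation (9)] also propose to let the conditioning event vary with the gamble. We use the conditional form of their proposal.

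**Definition 13 (Gamble-wise irrelevance)** *A model $K$ satisfies $(I,O|C)$ gamble-wise if*
$$\mathbb I_{[x_C]}A\in K\iff\{\mathbb I_{[x_C]\cap E_f}f:f\in A\}\in K$$
*for all $x_C$, all $A\in\mathscr Q(\mathscr X_O)$ and all choices of events $E_f\subseteq\mathscr X_I$. Gamble-wise independence is the symmetric part of this relation.*

For binary models this is the same as Definition 2. In general it is stronger, and exactly one constraint makes it a graphoid.

**Theorem 14** *For a structural constraint $\mathfrak C$, the following are equivalent:*

1. *$\mathfrak C$ consists of the sets $D_p$ with $p$ positive, so that the models obeying it are the E-admissible models $K_{\mathscr M}$;*
2. *gamble-wise irrelevance is a graphoid for every model obeying $\mathfrak C$;*
3. *gamble-wise irrelevance is symmetric for every such model;*
4. *gamble-wise independence satisfies contraction for every such model;*
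5. *gamble-wise independence satisfies intersection for every such model.*

*Moreover, $K_{\mathscr M}$ satisfies a statement gamble-wise if and only if the corresponding stochastic independence holds under every $p\in\mathscr M$.*

The last claim identifies gamble-wise irrelevance with complete independence for E-admissible models. Its proof adapts the idea behind S-irrelevance [8, 14]. The converse implications show that a single imprecise member of $\mathfrak C$ destroys symmetry, contraction and intersection. So does a single infinitesimal bias, of the kind used in [16, Example 5].

## 7. Discussion

The failure of contraction has made epistemic independence look badly behaved. Its logic turns out to be more manageable than that of stochastic independence. It is decidable in all three classes, three values per variable suffice for every counterexample, and for choice functions two rule schemes are complete. To recover the graphoid properties through a constraint in the sense of Definition 12, one has to strengthen the notion of independence. With the strengthening proposed in [16], the constraint must then be E-admissibility.

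Several questions remain. We have not characterised value irrelevance for general binary models, or irrelevance for conditional lower previsions with zero lower probabilities. We do not know whether the binary logic is finitely axiomatisable. Theorem 14 does not cover constraints that restrict which sets of desirable gambles may occur together in a representation. Finally, our realising sets $\mathscr M$ are very large, and it would be useful to know how small they can be.

## Supplementary Material: Proofs

We write $u$ for the uniform mass function on the space at hand.

**Proof of Lemma 3.** Let $\mathscr N:=\mathscr M(O|H)$. The set $\{A\in\mathscr Q(\mathscr X_O):\mathbb I_HA\in K\}$ equals $K_{\mathscr N}$ in the first case and $K_{D_{\mathscr N}}$ in the second. Each determines $\mathscr N$. In the first case, a mass function $q$ lies outside $\mathscr N$ if and only if $\{\mathbb I_{\{x\}}-q(x):x\in\mathscr X_O\}\in K_{\mathscr N}$. In the second, $\mathscr N$ is compact and convex, and $D_{\mathscr N}$ determines its support function.

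Now assume value irrelevance in a credal model, and fix $x_C$ and $f\in\mathscr L(\mathscr X_O)$. Let $p$ attain the upper expectation $\mu$ of $f$ given $[x_C]$. Then $\mu$ is also the upper expectation given each $[x_C]\cap[x_I]$, so the upper expectation given $[x_C]\cap E$ is at most $\mu$. Since $p$ is positive, $\mathrm E_p(f|x_C,x_I)=\mu$ for every $x_I$. So $p$ attains $\mu$ given $[x_C]\cap E$, and the support functions agree. ∎

**Proof of Proposition 4.** For H, take $A\in\mathscr Q(\mathscr X_{O'})$ and $E'\subseteq\mathscr X_{I'}$. Then
$$\mathbb I_{[x_{C'}]\cap E'}A=\mathbb I_{[x_C]\cap E}\big(\mathbb I_{[x_{C'\cap O}]}A\big),\qquad E:=[x_{C'\cap I}]\cap E'.$$
By $(I,O|C)$, membership of this set in $K$ does not depend on $E'$.

For S, the statement $(J,I\cup O|C)$ gives $\mathbb I_{[x_{C\cup J}]}\mathbb I_EA\in K\iff\mathbb I_{[x_C]}\mathbb I_EA\in K$ for all $E\subseteq\mathscr X_I$ and $A\in\mathscr Q(\mathscr X_O)$. One side is independent of $E$ exactly when the other is. ∎

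**Proof of Theorem 5.** Proposition 4 gives 1 ⇒ 2, and 3 ⇒ 1 is immediate. If $\mathscr I$ is closed under H and S, then applying S along a strict walk gives $\mathscr I^{\rm coh}=\mathscr I$. So 2 ⇒ 3 follows from Theorem 8, whose proof below does not use Theorem 5. ∎

**Proof of Corollary 6.** The symmetric part of a set closed under H and S is again closed under both. Conversely, a symmetric set closed under H and S is an irrelevance relation by Theorem 5, and it is its own symmetric part.

It remains to show that semigraphoids satisfy S. From $(J,I\cup O|C)$ we get $(O,J|C)$ and $(O,J|C\cup I)$. Given these, contraction and H show that $(O,I|C)$ and $(O,I|C\cup J)$ are both equivalent to $(O,I\cup J|C)$. ∎

### Three constructions

Until the end of the proof of Theorem 8, $\mathscr I$ is a fixed set closed under H. We repeatedly use the following consequence of H:
$$\begin{gathered}\text{if }(I,O|C)\in\mathscr I,\ \ \emptyset\neq V\subseteq O,\ \ W'\subseteq O\setminus V\ \text{ and }\ J\subseteq I,\\ \text{then }C\cup W'\text{ and }C\cup W'\cup J\text{ are joined by a }V\text{-link.}\end{gathered}\tag{2}$$

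In the constructions, $\mathscr X_i=\{0,1,2\}$, and $d$ is the function with values $(2,-1,-1)$.

Let $V\subseteq N$ be non-empty, and let $\mathscr F$ be a family of events in $\mathscr X_{N\setminus V}$. Call $(V,\mathscr F)$ *invariant* if the following holds for every $(I,O|C)\in\mathscr I$ with $V\subseteq O$, every $x_C$ and every event $G\subseteq\mathscr X_{O\setminus V}$:
$$\text{whether }[x_C]\cap E\cap G\in\mathscr F\text{ does not depend on the event }E\subseteq\mathscr X_I .$$
Say that $(V,\mathscr F)$ *refutes* $(I_0,V|C_0)$ if, for some $x_{C_0}$, whether $[x_{C_0}]\cap E\in\mathscr F$ does depend on $E\subseteq\mathscr X_{I_0}$.

**Lemma 15** *Given finitely many invariant pairs $(V_\ell,\mathscr F_\ell)$, there is a finite set $\mathscr M$ of positive mass functions such that $K_{\mathscr M}$ satisfies $\mathscr I$ and violates every statement refuted by one of the pairs.*

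**Proof.** *Step 1: functions that recognise an event.* Let $F\subseteq\mathscr X_U$ be an event. In this step, $U$ is regarded as part of the data of $F$. Say that $B\subseteq U$ *splits* $F$ if $(x_B,y_{U\setminus B})\in F$ for all $x,y\in F$. The splitting sets are closed under complements. Applying the definition twice shows that they are closed under intersections. They therefore form a Boolean algebra, whose atoms we call the *blocks* of $F$. The event $F$ is the product of its projections $F_B$ on the blocks. The blocks of a product $H\times G$ are those of $H$ together with those of $G$.

For every non-empty $B\subseteq N$, every event $F'\subseteq\mathscr X_B$ and every $x_B$, choose $\xi_{F'}(x_B)\in(1,2)$. For every $\ell$, choose $c_\ell\in(0,2^{-n})$. Make all these numbers algebraically independent over $\mathbb Q$. Define on $\mathscr X_U$
$$k_F(x):=\prod_{B\text{ a block of }F}\frac{\xi_{F_B}(x_B)}{|F_B|^{-1}\sum_{y\in F_B}\xi_{F_B}(y)} .$$
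Then $0<k_F\leq2^{|U|}$, and:

- (a) $k_{H\times G}=k_Hk_G$;
- (b) a rational mass function $w$ on $\mathscr X_U$ has $\mathrm E_w(k_F)=1$ if and only if it is the uniform mass function $u_F$ on $F$.

For (b), clear denominators to obtain $\sum_x(w(x)-u_F(x))\prod_B\xi_{F_B}(x_B)=0$. The monomials in this sum are distinct, so the equation holds exactly when $w=u_F$.

*Step 2: views.* For a positive $p$ on $\mathscr X_N$, a non-empty $O$ and an event $H\subseteq\mathscr X_{N\setminus O}$, let the *view* $v_{O,H}(p)$ be the mass function on $\mathscr X_N$ given by
$$v_{O,H}(p)(x)\propto\sum_{y\in H}p(y,x_O).$$
This is the conditional mass function of $X_O$ given $H$, padded with independent uniform variables. If $p$ depends only on the coordinates in $U$, then $v_{O,H}(p)$ depends only on those in $U\cap O$, and it equals $p$ when $U\subseteq O$. So at most $n$ views in any sequence change the mass function. Hence $p$ has finitely many *descendants*, by which we mean $p$ itself and its iterated views.

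*Step 3: one pair.* Fix $\ell$ and drop the index. For a function $k$ on $\mathscr X_{N\setminus V}$ with $0<k\leq2^{n-|V|}$, define the positive mass function
$$p[k](x):=u(x)\Big(1+c\,k(x_{N\setminus V})\prod_{i\in V}d(x_i)\Big).$$
If $V\subseteq O$, then
$$v_{O,H}(p[k])=p[k'],\qquad k'(x):=|H|^{-1}\sum_{y\in H}k(y,x_{O\setminus V}).\tag{3}$$
Call $p[1]$ the *signal*. Call a mass function *silent* if the signal is not among its descendants. Let $\mathscr M_\ell$ consist of the $p[k_F]$ with $F\in\mathscr F$, together with all their silent descendants. This set is finite.

We claim:
$$\text{if }v_{O,H}(p[k_F])\text{ is not silent, then }V\subseteq O\text{ and }F=H\times G\text{ for some }G\subseteq\mathscr X_{O\setminus V}.\tag{4}$$
The signal depends on every coordinate in $V$. So in a sequence of views leading to it, every view $v_{O',H'}$ has $V\subseteq O'$, and (3) applies throughout. The first view turns $k_F$ into some $k'$, and the later ones turn $k'$ into the constant $1$. Thus $1$ is a rational convex combination of values of $k'$. In other words, $\mathrm E_{u_H\otimes w}(k_F)=1$ for a rational mass function $w$ on $\mathscr X_{O\setminus V}$. By (b), $u_H\otimes w=u_F$. Taking supports proves (4).

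Now let $(I,O|C)\in\mathscr I$. Let $H:=[x_C]\cap E$ and $H':=[x_C]\cap E'$, with $E,E'\subseteq\mathscr X_I$, be regarded as events in $\mathscr X_{N\setminus O}$. For $p\in\mathscr M_\ell$ and $r:=v_{O,H}(p)$, we find a $p'\in\mathscr M_\ell$ with $v_{O,H'}(p')=r$.

If $r$ is silent, take $p':=r$. Otherwise $p$ is not silent, so $p=p[k_F]$ with $F\in\mathscr F$. By (4), $V\subseteq O$ and $F=H\times G$. Invariance gives $F':=H'\times G\in\mathscr F$. By (a), (b) and (3),
$$v_{O,H'}(p[k_{F'}])=p[k_G]=r.$$
By symmetry in $H$ and $H'$, we conclude that $\mathscr M_\ell(O|H)=\mathscr M_\ell(O|H')$.

Finally, take $O=V$. By (b), (3) and (4), the signal belongs to $v_{V,H}(\mathscr M_\ell)$ if and only if $H\in\mathscr F$.

*Step 4: all pairs.* Let $\mathscr M:=\{u\}\cup\bigcup_\ell\mathscr M_\ell$. Equalities between conditional sets pass to unions, so $K_{\mathscr M}$ satisfies $\mathscr I$ by Lemma 3. For $m\neq\ell$, the views of members of $\mathscr M_m$ have all their values in the field generated by the $\xi$'s and $c_m$, and so does $u$. The signal of pair $\ell$ does not. That signal therefore belongs to $v_{V_\ell,H}(\mathscr M)$ if and only if $H\in\mathscr F_\ell$. By Lemma 3, every refuted statement fails. ∎

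The other two constructions use a common family of polytopes. On functions on $\{0,1,2\}$, use the inner product $\langle a,b\rangle:=\mathrm E_u(ab)$ and its norm. For $\ell$ in a finite index set, choose distinct numbers $t_\ell\in(0,\frac12)$ and put
$$\phi_\ell:=(1,-t_\ell,t_\ell-1),\qquad\gamma_\ell:=\frac1{2\|\phi_\ell\|}<1 .$$
Let $\Phi_\ell$ consist of the cyclic shifts of $\phi_\ell$ and their negatives. Its members have mean zero. Members of different sets $\Phi_\ell$ are not proportional. For non-empty $S$, let $P_{\ell,S}$ be the set of positive mass functions
$$u(x)\Big(1+\gamma_\ell\prod_{i\in S}\psi_i(x_i)\Big),\qquad\psi_i\in\Phi_\ell,$$
on any $\mathscr X_O$ with $S\subseteq O$.

**Lemma 16** *For each $\ell$, let $\mathscr S_\ell$ be a family of non-empty subsets of $N$. Let $\mathscr M$ be the convex hull of $u$ and the sets $P_{\ell,S}$ with $S\in\mathscr S_\ell$. Put*
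$$\mathscr S_\ell[O|C]:=\{S\cap O:S\in\mathscr S_\ell,\ S\subseteq O\cup C\}\setminus\{\emptyset\}.$$

1. *For every $x_C$, the set $\mathscr M(O|[x_C])$ is the convex hull of $u$ and the sets $P_{\ell,S}$ with $S\in\mathscr S_\ell[O|C]$.*
2. *For each $\ell$ and each non-empty $V\subseteq N$, there is a gamble $g_{\ell,V}$ on $\mathscr X_V$ with the following properties.*
   - *It has positive expectation under $u$, and under every member of $P_{m,S}$ with $S\subseteq V$ and $(m,S)\neq(\ell,V)$.*
   - *Its minimum expectation over $P_{\ell,V}$ is zero.*
   - *It is negative at $(0,\dots,0)$, and becomes positive when any one coordinate of this point is changed to $1$.*

**Proof.** For part 1, the conditional set is the convex hull of the conditionals of the generators. The conditional of a member of $P_{\ell,S}$ is uniform unless $S\subseteq O\cup C$ and $S\cap O\neq\emptyset$. In that case it equals
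$$u\Big(1+\theta\gamma_\ell\prod_{i\in S\cap O}\psi_i(x_i)\Big),\qquad\theta:=\prod_{i\in S\cap C}\psi_i(x_i)\in[-1,1].\tag{5}$$
This lies in the convex hull of $P_{\ell,S\cap O}$, because $\Phi_\ell=-\Phi_\ell$. Every member of $P_{\ell,S\cap O}$ occurs, because we can choose $\psi_i$ with $\psi_i(x_i)=1$ for each $i\in S\cap C$.

For part 2, pick $j\in V$ and let
$$g_{\ell,V}(x):=\frac12-\frac{\phi_\ell(x_j)}{\|\phi_\ell\|}\prod_{i\in V\setminus\{j\}}d(x_i).$$
Its expectation is $\frac12$ under $u$, and under $P_{m,S}$ when $S\subsetneq V$. Note that $\langle d,\psi\rangle=\psi(0)$ whenever $\psi$ has mean zero. So its expectation under a member of $P_{m,V}$ is
$$\frac12-\frac12\,\frac{\langle\phi_\ell,\psi_j\rangle}{\|\phi_\ell\|\,\|\psi_j\|}\prod_{i\in V\setminus\{j\}}\psi_i(0).$$
By the Cauchy–Schwarz inequality, this is non-negative, and it is positive if $m\neq\ell$. It is zero when every $\psi_i$ equals $\phi_\ell$. The sign claims follow from $\|\phi_\ell\|\leq1$, $\phi_\ell(1)<0$ and $d(1)<0$. ∎

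**Lemma 17** *Given finitely many invariant pairs $(V_\ell,\mathscr F_\ell)$ with each $\mathscr F_\ell$ closed under unions, there is a coherent $D$ such that $K_D$ satisfies $\mathscr I$ and violates every statement refuted by one of the pairs.*

**Proof.** Apply Lemma 16 with each $\mathscr S_\ell$ equal to the family of all non-empty subsets of $N$. By its first part and Lemma 3, $K_{D_{\mathscr M}}$ satisfies every statement. Write $g_\ell:=g_{\ell,V_\ell}$, and let
$$B_\ell:=\{g_\ell h: h\in\mathscr L(\mathscr X_{N\setminus V_\ell}),\ h\geq0,\ \operatorname{supp}h\in\mathscr F_\ell\},\qquad D:=D_{\mathscr M}\cup\bigcup_\ell B_\ell .$$

*Coherence.* Condition on $X_{N\setminus V_\ell}$, and use (5) and part 2 of Lemma 16. This shows that every generator of $\mathscr M$ gives every member of $B_\ell$ a non-negative expectation. The expectation is positive unless the generator belongs to some $P_{\ell,S}$. Hence $B_\ell+D_{\mathscr M}\subseteq D_{\mathscr M}$, and $B_\ell+B_m\subseteq D_{\mathscr M}$ for $m\neq\ell$. Closure under unions gives $B_\ell+B_\ell\subseteq B_\ell$. The other requirements of coherence are immediate.

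*The statements in $\mathscr I$ hold.* Let $(I,O|C)\in\mathscr I$ and $f\in\mathscr L(\mathscr X_O)$. Let $H:=[x_C]\cap E$ and $H':=[x_C]\cap E'$, with $E,E'\subseteq\mathscr X_I$. If $\mathbb I_Hf\in D_{\mathscr M}$, then $\mathbb I_{H'}f\in D_{\mathscr M}$.

Suppose instead that $\mathbb I_Hf=g_\ell h\in B_\ell$. For each $i\in V_\ell$, the gamble $g_\ell h$ takes strictly opposite signs at two points that differ only in coordinate $i$. For $\mathbb I_Hf$ this is possible only if $i\in O$. So $V_\ell\subseteq O$. Setting $x_{V_\ell}=0$ shows that $h=\mathbb I_Hh'$, where $h':=f(0,\cdot)/g_\ell(0)$ is a gamble on $\mathscr X_{O\setminus V_\ell}$. It follows that $h'\geq0$ and $f=g_\ell h'$. Invariance, with $G:=\operatorname{supp}h'$, now gives $\mathbb I_{H'}f\in B_\ell$.

*The refuted statements fail.* Some generator in $P_{\ell,V_\ell}$ gives $\mathbb I_Fg_\ell$ expectation zero, for every event $F\subseteq\mathscr X_{N\setminus V_\ell}$. So $\mathbb I_Fg_\ell$ lies neither in $D_{\mathscr M}$ nor in any $B_m$ with $m\neq\ell$. It therefore belongs to $D$ if and only if $F\in\mathscr F_\ell$. ∎

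### Proof of Theorem 8

**Part 1, coherent models.** Apply S along the strict walk, using Proposition 4.

**Part 1, binary models.** Let $K_D$ satisfy $\mathscr I$. Consider a guarded $O$-walk with $S_0=C$, let $Z_t:=S_0\cap\dots\cap S_t$, and fix $x_C$. For $f\in\mathscr L(\mathscr X_O)$, let $\pi_t(f)$ be the property
$$\mathbb I_{[y_{S_t}]}f\in D\quad\text{for every }y_{S_t}\text{ that agrees with }x_C\text{ on }Z_t .$$
We claim that $\pi_t(f)$ implies $\pi_{t+1}(f)$. For a link, extend the given $y_{S_{t+1}}$ to $S_t\cup S_{t+1}$ so that it agrees with $x_C$ on $Z_t$, and apply the statement that defines the link. For a guarded deletion, $\mathbb I_{[y_{S_{t+1}}]}f$ is a sum of gambles covered by $\pi_t(f)$.

Now let $(I,O|C)\in\mathscr I^{\rm bin}$. If $\mathbb I_{[x_C]}f\in D$, the first walk gives $\mathbb I_{[x_C]\cap[x_I]}f\in D$ for every $x_I$. Summing over $x_I\in E$ gives $\mathbb I_{[x_C]\cap E}f\in D$.

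Conversely, suppose that $\mathbb I_{[x_C]\cap E}f\in D$. Apply the claim to $\mathbb I_Ef$ along the initial $(I\cup O)$-segment of the second walk. This gives $\pi_t(\mathbb I_Ef)$ at a set $S_t$ with $(I,O|S_t)\in\mathscr I$, and hence $\pi_t(f)$. The rest of the walk gives $\mathbb I_{[x_C]}f\in D$.

**Part 1, credal models.** Extend an $O$-walk from $C$ to $C\cup I$ by a deletion, to obtain a closed walk $S_0,\dots,S_k=S_0$ with core $Z$. Fix $f\in\mathscr L(\mathscr X_O)$ and $z_Z$. For $x\in[z_Z]\subseteq\mathscr X_{N\setminus O}$, let
$$a_t(x):=\max_{p\in\mathscr M}\mathrm E_p(f|x_{S_t}).$$
Let $\mu$ be the largest value of any $a_t$ on $[z_Z]$, and let $F_t:=\{x\in[z_Z]:a_t(x)=\mu\}$.

For a link, $F_{t+1}=F_t$. For a deletion, take $x\in F_{t+1}$ and a $p$ that attains $a_{t+1}(x)$. Then $\mu$ is an average, with positive weights, of the numbers $\mathrm E_p(f|y_{S_t})\leq\mu$, taken over the extensions $y_{S_t}$ of $x_{S_{t+1}}$. All these numbers equal $\mu$, so $x\in F_t$.

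Thus $F_{t+1}\subseteq F_t$ at every step. Since the walk is closed, all $F_t$ equal one non-empty set $F$. Each coordinate outside $Z$ is missing from some $S_t$, so membership in $F$ does not depend on it. Hence $F=[z_Z]$. The upper expectations of $f$ given $x_C$ and given $x_{C\cup I}$ therefore agree for all $x$, and Lemma 3 gives $(I,O|C)$.

For part 2, it suffices by part 1 to find a model that satisfies $\mathscr I$ and violates every $\sigma=(I_0,V|C_0)\notin\mathscr I^*$. We use one index $\ell$ for each such $\sigma$. All walks below start at $C_0$. Let
$$E_0:=\{(0,\dots,0),(1,\dots,1)\}\subseteq\mathscr X_{I_0}.$$
This event has a single block, has no constant coordinate, and is not all of $\mathscr X_{I_0}$. When we check invariance for a statement $(I,O|C)\in\mathscr I$ with $V\subseteq O$, we write
$$W:=O\setminus V,\quad U:=N\setminus(I\cup O\cup C),\quad F:=[x_C]\cap E\cap G,\quad F':=[x_C]\cap E'\cap G .$$

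**Part 2, coherent models.** Let $\mathscr R$ be the family of endpoints of strict $(I_0\cup V)$-walks. For an event $H\subseteq\mathscr X_{N\setminus V}$, let $S(H)$ be the set of coordinates that are constant on $H$. Let $\mathscr F$ consist of the events $H$ that have $I_0$ as a block, have projection $E_0$ on that block, and have $S(H)\in\mathscr R$. This family contains $[x_{C_0}]\cap E_0$ but not $[x_{C_0}]$, so it refutes $\sigma$.

For invariance, suppose that $F\in\mathscr F$. The sets $C$, $I$, $W$ and $U$ all split $F$, so the block $I_0$ lies in one of them. It lies in neither $C$ nor $U$, because $E_0$ is neither a singleton nor the whole space. We have $S(F)=C\cup J\cup W'$, where $J\subseteq I$ is determined by $E$ and $W'\subseteq W$ is determined by $G$. This set is disjoint from $I_0$.

If $I_0\subseteq I$, then H gives $(I_0,V|S(F))\in\mathscr I$, contradicting $\sigma\notin\mathscr I^{\rm coh}$. So $I_0\subseteq W$, and $F'$ also has the block $I_0$ with projection $E_0$. By (2), both $S(F)$ and $S(F')$ are joined to $C\cup W'$ by $(I_0\cup V)$-links. Hence $S(F')\in\mathscr R$ and $F'\in\mathscr F$. Lemma 15 gives the required model.

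**Part 2, credal models.** Let $\mathscr R$ be the family of endpoints of $V$-walks. It is closed under taking subsets, and it contains $C_0$ but not $C_0\cup I_0$. Let $\mathscr S_\ell$ consist of all non-empty subsets of $N$ except the sets $V\cup T$ with $T\in\mathscr R$. Apply Lemma 16.

A non-empty $S\subseteq O$ lies outside $\mathscr S_\ell[O|C]$ if and only if
$$V\subseteq S\quad\text{and}\quad C\cup(S\setminus V)\in\mathscr R .$$
For $(I,O|C)\in\mathscr I$, it follows from (2) that $\mathscr S_\ell[O|C]=\mathscr S_\ell[O|C\cup I]$, for every $\ell$. By Lemmas 16 and 3, the model satisfies $\mathscr I$.

For the index $\ell$ of $\sigma$, the set $V$ belongs to $\mathscr S_\ell[V|C_0\cup I_0]$ but not to $\mathscr S_\ell[V|C_0]$. So the lower expectation of $g_{\ell,V}$ is zero given $x_{C_0\cup I_0}$ and positive given $x_{C_0}$. Hence $\sigma$ fails.

**Part 2, binary models.** A *cell* of a walk with endpoint $S$ and core $Z$ is an event $[y_S]\subseteq\mathscr X_{N\setminus V}$ with $y_Z=0$. We define *plain* and *marked* events according to the reason why $\sigma\notin\mathscr I^{\rm bin}$.

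- *Case 1: no guarded $V$-walk ends in $C_0\cup I_0$.* The plain events are the cells of guarded $V$-walks. There are no marked events.
- *Case 2: otherwise.* Then no $V$-walk that discharges $I_0$ ends in $C_0$. The plain events are the cells of $V$-walks that discharge $I_0$. The marked events are the intersections of $E_0$ with cells of guarded $(I_0\cup V)$-walks.

Let $\mathscr F$ be the family of non-empty unions of plain and marked events. The constant coordinates of a plain or marked event are exactly those in the endpoint of its walk. Every core is a subset of $C_0$, so a deletion to a superset of $C_0$ is always guarded.

*The family refutes $\sigma$.* Let $z$ equal $0$ on $C_0$ and $2$ elsewhere. In Case 1, $[z_{C_0}]\in\mathscr F$. If $[z_{C_0\cup I_0}]$ were in $\mathscr F$, it would include a plain event, whose walk ends in a superset of $C_0\cup I_0$. A deletion to $C_0\cup I_0$ would then contradict the case assumption.

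In Case 2, $[z_{C_0}]\cap E_0\in\mathscr F$. If $[z_{C_0}]$ were in $\mathscr F$, it would include a plain or marked event containing $z$. That event is plain, because $z_{I_0}\notin E_0$, and its walk ends in a superset of $C_0$. A deletion to $C_0$ again gives a contradiction.

*The family is invariant.* Suppose that $F\in\mathscr F$ and $y'\in F'$. We find a plain or marked event $B'$ with $y'\in B'\subseteq F'$.

Choose $y\in F$ that agrees with $y'$ on $C\cup W$ and equals $2$ on $U$. If possible, choose it with $y_{I_0}\notin E_0$. There is a plain or marked $B$ with $y\in B\subseteq F$. Let its walk have endpoint $S$ and core $Z$. Then $C\subseteq S$, because $B\subseteq[x_C]$. Also $Z\cap U=\emptyset$, because $y_Z=0$. Extend the walk by the three sets
$$S\setminus U,\qquad C\cup(S\cap W),\qquad S^+:=C\cup(S\cap W)\cup I .$$
The first step is a guarded deletion, and the other two are $V$-links by (2). The new core lies in $Z\cap(C\cup W)$, on which $y'=y=0$. So $[y'_{S^+}]$ is a cell of the extended walk.

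If $B$ is plain, then $B':=[y'_{S^+}]$ is plain.

If $B$ is marked, then $y_{I_0}\in E_0$, so $I_0$ misses $U$. It also misses $C$, because $C\subseteq S$. Suppose that $I_0$ meets both $I$ and $W$. Exchanging $0$ and $1$ in all the $I_0$-coordinates of $y$ gives another point of $B\subseteq F$. Since $F$ is a product, exchanging them only on $I_0\cap I$ also gives a point of $F$. That point was an admissible choice for $y$ and has its $I_0$-part outside $E_0$, contrary to the choice of $y$. Two possibilities remain.

- If $I_0\subseteq I$, then $(I_0,V|S\setminus U)\in\mathscr I$ by H. The extended walk discharges $I_0$, so $B':=[y'_{S^+}]$ is plain.
- If $I_0\subseteq W$, then the last two steps are $(I_0\cup V)$-links by (2). So $B':=E_0\cap[y'_{S^+}]$ is marked.

In every case, $B'$ contains $y'$, fixes the coordinates in $C\cup I$, and has the same projection on $\mathscr X_W$ as $B$. That projection lies in $G$, so $B'\subseteq F'$. Hence $F'\in\mathscr F$, and Lemma 17 gives the required model.

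The final assertion of the theorem follows from parts 1 and 2 and Proposition 4. ∎

### The remaining results

**Proof of Proposition 9.** The walk $\{1\},\{1,2\},\{2\},\dots,\{0\},\{0,1\}$ gives the implication.

A proper subset $\mathscr I$ of the premises is closed under H. Its only non-trivial links are $\{o\}$-links between $\{i\}$ and $\{i,i+1\}$. A walk from a set to a proper superset must therefore start at a singleton $\{j\}$ and end at a pair containing $j$. The pair was last entered either from $\{j\}$ or from $\{j-1\}$. In the first case, the resulting statement is already in $\mathscr I$. The second case needs all $k$ premises, because the only way from $\{i\}$ to a different singleton leads through $\{i,i+1\}$ to $\{i+1\}$. So $\mathscr I^{\rm cr}=\mathscr I$, and Theorem 8 applies.

It follows that no sound rule with fewer than $k$ premises derives anything new from the $k$ statements. ∎

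**Proof of Theorem 10.** The H-closure of $\Sigma$ is obtained by single applications of H, so membership in it can be tested in polynomial time. By Theorem 8, it remains to test whether certain walks exist. They can be guessed one step at a time, storing only the current set, the current core and whether $I$ has been discharged. By Savitch's theorem, the problem is in PSPACE. For independence, add the mirror images $(O,I|C)$ of the premises, and test both $\sigma$ and its mirror image.

For hardness we use the following problem, which is PSPACE-complete [9]; see also [1]. Given a graph and two independent vertex sets $A$ and $B$ of equal size, can $A$ be turned into $B$ by repeatedly replacing one vertex by a neighbour, keeping the set independent?

Let $N$ consist of the vertices, the edges and two new elements $o$ and $z$. For an edge $e$, let $W_e$ be the set of vertices that are neither equal nor adjacent to an endpoint of $e$. Let $\Sigma$ consist of $(z,o|B)$ and, for every edge $e$ and each endpoint $a$ of $e$, the statements
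$$(e,\{o,z\}\cup W_e|a)\qquad\text{and}\qquad(a,\{o,z\}\cup W_e|e).$$
Let $\sigma:=(z,o|A)$.

A legal move from $T\cup\{a\}$ to $T\cup\{b\}$ along $e=\{a,b\}$ has $T\subseteq W_e$. It gives the strict $\{o,z\}$-walk
$$T\cup\{a\},\quad T\cup\{a,e\},\quad T\cup\{e\},\quad T\cup\{b,e\},\quad T\cup\{b\}.$$
So for a yes-instance, $\sigma$ follows in all coherent models, and hence in all three classes.

Conversely, suppose that $\sigma$ follows in one of the classes, and hence in all credal models. Then there is an $\{o\}$-walk from $A$ to $A\cup\{z\}$. The only step that can introduce $z$ starts at $B$. So some $\{o\}$-walk leads from $A$ to $B$ without using $z$.

By induction, each set on this walk is either a vertex set or of the form $T\cup\{e\}$ or $T\cup\{a,e\}$, with $a\in e$ and $T\subseteq W_e$. Give a vertex set its size as weight, and give the other sets weight $|T|+1$. Links preserve weight, and every deletion that is not a link lowers it. Since $|A|=|B|$, all steps are links. Successive distinct vertex sets on the walk therefore have the form $T\cup\{a\}$ and $T\cup\{b\}$, with $e=\{a,b\}$ and $T\subseteq W_e$. If the first is independent, so is the second, and the move is legal. So we have a yes-instance.

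The same reduction works for independence. The mirrored premises create no new $\{o\}$-links, and the strict walk above also transfers $(o,z|B)$ to $(o,z|A)$. ∎

**Proof of Proposition 11.** The instances of H with $I'=I$ are sound by the computation in Proposition 4. Along a strict $O$-walk, the model for $X_O$ given $[x_{S_t}]$ stays the same, for each fixed $x$. This proves necessity.

For sufficiency, restrict $E$ to singletons and the sure event in the definitions of invariance and refutation. The proof of Lemma 15 treats each pair $E,E'$ separately and does not use H, so it then applies unchanged to value irrelevance.

Given $(I_0,V|C_0)\notin\mathscr I$, let $\mathscr F$ consist of the events whose set of constant coordinates is the endpoint of a strict $V$-walk from $C_0$. By assumption, $C_0\cup I_0$ is not such an endpoint, so $\mathscr F$ refutes the statement. For invariance, the set of constant coordinates of $[x_C]\cap E\cap G$ is either $C\cup W'$ or $C\cup W'\cup I$, with $W'\subseteq O\setminus V$ determined by $G$. These two sets are joined by a $V$-link, by an instance of H with $I'=I$. ∎

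**Proof of Theorem 14.** We begin with the final claim. If the stochastic independence holds under every $p\in\mathscr M$, then the sign of $\mathrm E_p(\mathbb I_{[x_C]\cap E}f)$ does not depend on $E$. So the statement holds gamble-wise.

Otherwise there are $p\in\mathscr M$, a value $x_C$, a gamble $f\in\mathscr L(\mathscr X_O)$ and events $E,E'\subseteq\mathscr X_I$ with
$$a:=\mathrm E_p(f|[x_C]\cap E)<\mathrm E_p(f|[x_C]\cap E')=:b .$$
The two gambles in $A:=\{f-a,\,b-f\}$ sum to a positive constant, so $\mathbb I_{[x_C]}A\in K_{\mathscr M}$. But $\mathbb I_{[x_C]\cap E}(f-a)$ and $\mathbb I_{[x_C]\cap E'}(b-f)$ both have $p$-expectation zero. So the statement fails gamble-wise.

An intersection of graphoids is a graphoid, so 1 implies 2. Clearly 2 implies 3, 4 and 5.

Now suppose that 1 fails. Since $\mathfrak C$ contains every $D_p$, some $D\in\mathfrak C$, on a space $\Omega$, is not of this form. We construct a model obeying $\mathfrak C$ on $\{-1,1\}^3$ that satisfies every statement of $\mathscr J$ gamble-wise and violates $(1,23|\emptyset)$. This refutes 3, 4 and 5 at once.

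Let $\underline P(f):=\sup\{\alpha:f-\alpha\in D\}$ be the coherent lower prevision of $D$, and let $\overline P(f):=-\underline P(-f)$. Then $\underline P(f)>0$ implies $f\in D$, which in turn implies $\underline P(f)\geq0$. There is a gamble $g$ with $|g|\leq1$ such that one of the following holds:

- (A) $\underline P(g)=-\delta$ and $\overline P(g)=\delta$, for some $\delta\in(0,1]$;
- (B) $\underline P(g)=\overline P(g)=0$ and $g\in D$.

Indeed, if $\underline P\neq\overline P$, then shifting and scaling a gamble on which they differ gives (A). Otherwise $\underline P=\mathrm E_q$ for some mass function $q$. If (B) then failed for all $g$, we would have $D=\{f:\mathrm E_q(f)>0\}$. Coherence would make $q$ positive, contrary to the choice of $D$.

For a gamble $h$ on $\{-1,1\}^3$ with $|h|<1$ and $\mathrm E_u(h)=0$, consider the experiment $T(x|\omega):=u(x)(1+g(\omega)h(x))$. Write $D[h]:=D^T\in\mathfrak C$. Then
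$$f\in D[h]\iff\mathrm E_u(f)+\mathrm E_u(hf)\,g\in D .$$
In checking $\mathscr J$ below, $f=\alpha+\beta x_i$ is a gamble on one variable, and $H$ is an event on the other two.

*Case (A).* Let $\varepsilon:=\delta/4$ and $p:=u(1+\varepsilon x_1x_2x_3)$. Let $K$ be represented by $D[x_1/2]$, $D[x_2/2]$, $D[x_3/2]$ and $D_p$. Whatever $H$ is, $\mathbb I_Hf\in D[x_i/2]$ if and only if
$$\alpha+\beta g/2\in D.\tag{6}$$
Condition (6) implies $\alpha\geq\delta|\beta|/2$ and $f\neq0$, and hence $\alpha>\varepsilon|\beta|$. It follows that $\mathbb I_Hf$ belongs to the other three sets as well. For $j\neq i$, the experiment that defines $D[x_j/2]$ maps $\mathbb I_Hf$ to the positive gamble $\alpha T\mathbb I_H$. Also $\mathrm E_p(\mathbb I_Hf)\geq u(H)(\alpha-\varepsilon|\beta|)>0$.

So $\{\mathbb I_{H_f}f:f\in A\}$ belongs to $K$ if and only if some $f\in A$ satisfies (6), whatever the events $H_f$ are. Hence $\mathscr J$ holds gamble-wise.

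The gamble $\varepsilon/2+x_2x_3$ belongs to all four representing sets. Its $p$-expectation given $x_1=-1$ is $-\varepsilon/2$. So $(1,23|\emptyset)$ fails.

*Case (B).* Here $a+bg\in D$ if and only if $a>0$, or $a=0$ and $b>0$. Let
$$h:=\tfrac14\big(x_1+x_2+x_3+\tfrac12x_1x_2\big),\qquad K:=K_{D[h]} .$$
We have $\mathrm E_u(\mathbb I_Hf)=\alpha u(H)$. If $\alpha=0$, then $\mathrm E_u(h\mathbb I_Hf)$ has the sign of $\beta$, because $h$ is strictly increasing in each coordinate. So whether $\mathbb I_Hf\in D[h]$ does not depend on $H$, and $\mathscr J$ holds gamble-wise.

For $f':=x_2-x_3$ we have $\mathrm E_u(f')=\mathrm E_u(hf')=0$, so $f'\notin D[h]$. But $\mathrm E_u(\mathbb I_{\{x_1=1\}}f')=0$ and $\mathrm E_u(h\,\mathbb I_{\{x_1=1\}}f')=\frac1{16}$, so $\mathbb I_{\{x_1=1\}}f'\in D[h]$. Again $(1,23|\emptyset)$ fails. ∎
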